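\documentclass[10pt,twocolumn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[left=1.5cm,right=1.5cm,top=2cm,bottom=2cm]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}

\title{\bf Exponential lower bounds for exact learning-enhanced dual gradient solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{\textit{Abstract}.} {\bf Dual projected gradient descent can solve a multi-parametric quadratic program exactly if its step sizes depend on the optimal active set, and it has been proposed to learn these step sizes with a neural network. We ask whether such a network can be much smaller than a table of the active sets. For every constraint matrix and every Hessian in an open dense set, we prove that a network with ReLU and step activations needs at least $R/\log_2(R+1)$ parameters to produce the exact step sizes of $R$ inequivalent active sets with two or more elements. Its depth and its real weights are unrestricted. If products and quotients are allowed, about $\sqrt R$ nodes are still needed. Other step sizes do not avoid the obstruction. Suppose that $m$ constraints meet nondegenerately on the boundary of the unconstrained region. Then every nonnegative, locally bounded policy that is exact after a fixed number of iterations obeys these bounds with $R=2^m-m-1$, and a continuous one needs at least $R$ iterations. In contrast, if the dual Hessian is a $q\times q$ Stieltjes matrix, piecewise constant step sizes are exact for all parameters after $q(q+1)/2$ iterations, and the optimizer has an arithmetic network of polynomial size. Exact step sizes can therefore be exponentially harder to represent than the solution they compute.}

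\section{Introduction}

Linear model predictive control (MPC) requires the solution of a multi-parametric quadratic program (mpQP) at every sampling instant. The optimizer is piecewise affine in the parameter and can be tabulated offline, but the table has one entry per optimal active set and may be exponentially large \cite{Bemporad}. The main reason for using neural networks (NNs) is the hope of compressing this table. They may represent the optimizer directly \cite{Karg,Lupu}, or they may tune an iterative solver \cite{Ablin,Sambharya}.

Teichrib, K\"onig, and Schulze Darup \cite{TKS} recently gave a structural basis for the second approach. They showed that dual projected gradient descent (DPGD) terminates exactly if its last step sizes are the reciprocal eigenvalues of the dual Hessian restricted to the optimal active set. This extends a classical observation on linear systems \cite{Young}. The resulting step sizes are piecewise constant (PWC) in the parameter, and \cite{TKS} learns them with a sigmoid NN that stands in for an NN with step activations. Three questions remain. Can the NN be much smaller than the explicit solution? Are there other exact step sizes that are easier to represent? And is anything lost by using continuous activations?

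Known lower bounds do not answer these questions. The optimal rate of gradient descent with predetermined step sizes is now known \cite{YeLiu,Jeong}, and adaptive step sizes improve on it \cite{Adaptive}, but these results do not concern the cost of computing step sizes. The exponential size bounds for ReLU NNs that we are aware of in this context restrict the depth \cite{Telgarsky} or the signs of the weights \cite{Hertrich}.

In this paper, we answer the three questions for exact termination and generic Hessians. Up to a logarithmic factor, an NN with ReLU and step activations needs one parameter for each inequivalent active set of two or more constraints whose step sizes it produces (Theorem~\ref{thm:size}). This holds for any depth and any real weights, and even if the optimal active set is supplied for free. Near a nondegenerate corner of the unconstrained region, every exact policy with locally bounded nonnegative steps and a fixed iteration count must produce such step sizes for exponentially many active sets. If it is continuous, it also needs exponentially many iterations (Theorem~\ref{thm:central}). On a nonempty open set of problems, however, discontinuous policies need only quadratically many iterations, and the optimizer itself is easy to compute (Corollary~\ref{cor:separation}).

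The main tool is that eigenvalues belonging to inequivalent active sets satisfy no multilinear identity (Theorem~\ref{thm:independence}). We combine it with a dimension count from algebraic complexity theory, due to Shoup and Smolensky \cite{Shoup} and Baur and Halupczok \cite{Baur}.

Section~\ref{sec:prelim} collects background. Section~\ref{sec:necessity} shows that reciprocal eigenvalues cannot be avoided, and Section~\ref{sec:independence} proves their independence. Section~\ref{sec:learning} derives the bounds and ends with a case study with rational data, which includes a bound for inexact solutions.

\subsection{Notation}

For $S\subseteq\{1,\dots,q\}$, we write $S^c$ for the complement and $G_S$ for the rows of $G$ indexed by $S$, and likewise for other matrices and vectors. As an exception, $M_S$ is the principal submatrix of the dual Hessian $M$. Inequalities between vectors or matrices are entrywise, and $W\succ0$ means that $W$ is symmetric positive definite. A symmetric matrix is \emph{simple} if its eigenvalues are distinct. Null sets refer to Lebesgue measure.

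\section{Preliminaries and background}\label{sec:prelim}

\subsection{The mpQP and its dual gradient solver}

We consider
\begin{equation}\label{eq:qp}
\min_{z\in\R^l}\ \tfrac12 z^\top Hz+x^\top F^\top z\quad\text{s.t.}\quad Gz\le Ex+d
\end{equation}
with $H\succ0$, a parameter $x\in\R^n$, and $q$ constraints. Let $\Fc$ be the set of feasible parameters and $z^\ast(x)$ the optimizer. Define
$$
M:=GH^{-1}G^\top,\qquad N:=GH^{-1}F+E,
$$
and $c(x):=Nx+d$. A vector $\mu$ is an optimal multiplier if and only if
\begin{equation}\label{eq:kkt}
\mu\ge0,\qquad w:=M\mu+c(x)\ge0,\qquad \mu^\top w=0.
\end{equation}
In that case, $x\in\Fc$ and $z^\ast(x)=-H^{-1}(Fx+G^\top\mu)$. In particular, $\mu=0$ is optimal on the \emph{unconstrained region} $\Rc_0:=\{x\mid c(x)\ge0\}$.

DPGD starts from $\mu^0:=0$ and iterates
\begin{equation}\label{eq:dpgd}
\mu^{i+1}:=\max\{\mu^i-\alpha_i(M\mu^i+c(x)),\,0\}.
\end{equation}
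Its primal iterates are $z^i:=-H^{-1}(Fx+G^\top\mu^i)$. A \emph{policy} with $K$ iterations is a locally bounded map
$$
\alpha=(\alpha_0,\dots,\alpha_{K-1}):\Fc\to[0,\infty)^K.
$$
It is \emph{exact} if $z^K=z^\ast(x)$ for almost every $x\in\Fc$. We do not require the steps to decrease the dual cost or the iterates to identify the active set.

\subsection{Active sets and their step sizes}

If $G_S$ has full row rank, then $M_S\succ0$, and we define the candidate $\hat\mu$ by
\begin{equation}\label{eq:candidate}
\hat\mu_S:=-M_S^{-1}c_S(x),\qquad \hat\mu_{S^c}:=0.
\end{equation}
The \emph{critical region} $\Rc_S$ is the set of $x$ for which $\hat\mu$ satisfies \eqref{eq:kkt}. For $x$ inside $\Rc_S$, the solver in \cite{TKS} takes sufficiently many steps of size $1/\lambda_{\max}(M)$, followed by one step $1/\lambda$ for each eigenvalue $\lambda$ of $M_S$. These final step sizes define the PWC function $\varphi$ of \cite{TKS}.

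Some active sets share their step sizes, so we need to count with care. We call $S$ \emph{regular} if $|S|\ge2$ and $G_S$ has full row rank. Two regular sets $S,S'$ are \emph{equivalent} if $G_S^\top G_S$ is a scalar multiple of $G_{S'}^\top G_{S'}$. Their eigenvalues then agree up to that scalar for every $H$. A \emph{family} is a collection of pairwise inequivalent regular sets.

For simple bounds on $z$, two sets are equivalent exactly when they saturate the same variables. For any $G$, almost every rescaling of the rows makes all distinct regular sets inequivalent. Indeed, if $j\in S\setminus S'$ and the other rows are fixed, at most one positive scaling of row $j$ makes $S$ and $S'$ equivalent.

\subsection{Neural networks}

We use two models. Both are directed acyclic graphs of any depth with arbitrary real parameters.

In a \emph{piecewise linear (PL) network}, each edge has its own weight and each neuron its own bias. A neuron forms the corresponding affine combination of entries of $x$ and earlier neurons. It then returns this value, or $0$, or $1$. This covers linear, ReLU, step, and hard-max layers. We denote the number of weights and biases by $p$.

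In an \emph{arithmetic network}, each node is an entry of $x$, a real parameter, the sum, difference, product, or quotient of two earlier nodes, or a selection of one of two earlier nodes. Division by zero must not occur. We denote the number of nodes by $s$. Since \eqref{eq:dpgd} can be written with such nodes, this model includes step-size rules that use the iterates, provided that the unrolled iterations are counted in $s$.

In both models, the choices made by the neurons and selection nodes form the \emph{switching pattern}. Our lower bounds allow the pattern to be an arbitrary function of $x$. It may, for instance, come from a perfect classifier whose size is not counted. A network \emph{computes} a policy if each $\alpha_i$ agrees on $\Fc$ with one of its nodes. One node may serve many iterations.

\section{Necessity of reciprocal eigenvalues}\label{sec:necessity}

We begin with a converse to the construction in \cite{TKS}. We call a regular set $S$ \emph{exposed at $\bar x$} if $N_S$ has full row rank and
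$$
c_S(\bar x)=0,\qquad c_{S^c}(\bar x)>0.
$$

\begin{lem}\label{lem:necessity}
Let $\alpha$ be an exact policy and let $S$ be exposed at $\bar x$. For every neighborhood of $\bar x$, there are an index $i$ and an eigenvalue $\lambda$ of $M_S$ such that $\alpha_i(x)=1/\lambda$ on a non-null subset of that neighborhood.
\end{lem}

\begin{proof}
Let $\bar\alpha$ bound all step sizes near $\bar x$. We claim that there are constants $C_i$ such that
\begin{equation}\label{eq:confined}
\mu^i_{S^c}=0,\qquad \|\mu^i\|_2\le C_i\|c_S(x)\|_2
\end{equation}
for $i=0,\dots,K$ and all $x\in\Fc$ close enough to $\bar x$. This is clear for $i=0$. If it holds for $i$, then $(M\mu^i+c(x))_{S^c}$ tends to $c_{S^c}(\bar x)>0$ as $x\to\bar x$. Hence $\mu^{i+1}_{S^c}=0$ near $\bar x$, and we can take $C_{i+1}:=(1+\bar\alpha\|M\|_2)C_i+\bar\alpha$.

Similarly, the candidate \eqref{eq:candidate} satisfies $(M\hat\mu+c(x))_{S^c}>0$ near $\bar x$. Let $U$ be the set of $x$ in a small open ball around $\bar x$ for which $\hat\mu_S>0$. It is open, and it is nonempty because $N_S$ has full row rank. By \eqref{eq:kkt}, $U\subseteq\Fc$ and $\hat\mu$ is optimal on $U$.

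For almost every $x\in U$, exactness and \eqref{eq:confined} give $G_S^\top(\mu^K_S-\hat\mu_S)=0$, so $\mu^K=\hat\mu\ne\mu^0$. Let $i$ be the last index with $\mu^i\ne\hat\mu$. Since $\mu^{i+1}_S=\hat\mu_S>0$, the projection does not alter the entries in $S$ during this step. Therefore,
\begin{equation}\label{eq:last}
(I-\alpha_i(x)M_S)(\mu^i_S-\hat\mu_S)=0.
\end{equation}
The vector $\mu^i_S-\hat\mu_S$ is nonzero by \eqref{eq:confined}, so $\alpha_i(x)=1/\lambda$ for an eigenvalue $\lambda$ of $M_S$. There are finitely many pairs $(i,\lambda)$, and one of them occurs on a non-null subset of $U$.
\end{proof}

A single corner of $\Rc_0$ exposes many sets.

\begin{assum}\label{as:corner}
There is an $\bar x\in\Rc_0$ such that $V:=\{j\mid c_j(\bar x)=0\}$ has $m\ge2$ elements and both $G_V$ and $N_V$ have full row rank.
\end{assum}

\begin{lem}\label{lem:corner}
Let Assumption~\ref{as:corner} hold. Then the $2^m-m-1$ subsets of $V$ with at least two elements form a family, and each of them is exposed at points arbitrarily close to $\bar x$.
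\end{lem}

\begin{proof}
The rows of $G_V$ are independent, so these sets are regular and have different row spaces. Given $S$, choose $\xi$ with $N_S\xi=0$ and $N_{V\setminus S}\,\xi>0$. Then $S$ is exposed at $\bar x+\tau\xi$ for all small $\tau>0$.
\end{proof}

The assumption is mild. If \eqref{eq:qp} has fixed bounds $\underline z\le z\le\overline z$ with $\underline z<\overline z$, and $F$ has rank $l\ge2$, it holds with $m=l$. One only has to place the unconstrained optimizer at a corner of the box.

It also holds for data in general position. Suppose that any $\min\{l,q\}$ rows of $G$ are independent, and fix $H$ and $F$. For almost every $(E,d)$, any $\min\{n,q\}$ rows of $N$ are independent, and at most $n$ entries of $c(x)$ vanish at the same $x$. If $\Rc_0$ is nonempty, exactly $\min\{n,q\}$ entries vanish on a minimal face of it. Releasing surplus constraints as in the last proof gives Assumption~\ref{as:corner} with $m=\min\{n,l,q\}$, provided that this number is at least two.

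\section{Independence of the step sizes}\label{sec:independence}

In this section, we fix $G$ and vary $W:=H^{-1}$. For regular $S$, the linear map
$$
W\mapsto M_S(W):=G_SWG_S^\top
$$
takes the symmetric $l\times l$ matrices onto the symmetric $|S|\times|S|$ matrices. All step sizes are functions of only $l(l+1)/2$ numbers, so they satisfy many algebraic relations. We will show that no relation involving one eigenvalue per set is multilinear. The reason is that two eigenvalues of one set can cross while those of the other sets stay separated.

\begin{lem}\label{lem:crossing}
Let $\Ac$ be a family, let $S\in\Ac$ have maximal cardinality $r$, and let $j\in\{1,\dots,r\}$. Then there is a $\bar W\succ0$ such that the $j$-th smallest eigenvalue of $M_S(\bar W)$ has multiplicity exactly two and $M_{S'}(\bar W)$ is simple for every $S'\in\Ac\setminus\{S\}$.
\end{lem}

\begin{proof}
We first fix one $S'\ne S$ and find a symmetric $W$, not necessarily definite, for which $M_{S'}(W)$ is simple and $M_S(W)$ is not.

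Suppose that $G_S$ and $G_{S'}$ have different row spaces. Since $|S'|\le r$, there is a $v$ with $G_{S'}v=0$ such that $u:=G_Sv$ is a unit vector. Start from any $W$ for which $M_{S'}(W)$ is simple. Adding $vy^\top+yv^\top$ to $W$ leaves $M_{S'}$ unchanged and adds $u\eta^\top+\eta u^\top$ to $M_S$, where $\eta=G_Sy$ is arbitrary. In an orthonormal basis beginning with $u$, we can thus prescribe the first row and column of $M_S$. We make their off-diagonal entries zero and their diagonal entry an eigenvalue of the remaining block. Then $M_S$ is not simple.

Suppose next that the row spaces agree, so that $G_{S'}=TG_S$ with $T$ invertible. Then $M_{S'}=TM_ST^\top$ is similar to $M_ST^\top T$. By inequivalence, the positive eigenvalues $t_1,\dots,t_r$ of $T^\top T$ are not all equal, say $t_1\ne t_2$. Choose $W$ such that $M_S=\mathrm{diag}(1,1,a_3,\dots,a_r)$ in a corresponding orthonormal eigenbasis, with $t_1,t_2,a_3t_3,\dots,a_rt_r$ distinct. This $W$ has the required properties.

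We now combine these choices. Let $G_S^+:=G_S^\top(G_SG_S^\top)^{-1}$. The symmetric $W$ for which $M_S(W)$ is not simple are exactly the matrices
$$
W=G_S^+U\,\mathrm{diag}(\nu_1,\nu_1,\nu_2,\dots,\nu_{r-1})\,U^\top(G_S^+)^\top+Z,
$$
where $U\in SO(r)$, $\nu\in\R^{r-1}$, and $Z$ is symmetric with $M_S(Z)=0$. The triples $(U,\nu,Z)$ form a connected analytic manifold. For each $S'\ne S$, the discriminant of the characteristic polynomial of $M_{S'}(W)$ is analytic on this manifold, and we have shown that it is not identically zero. Hence all $M_{S'}(W)$ are simple for a dense set of triples.

Finally, consider the triples for which $W\succ0$, the entries of $\nu$ are distinct, and $\nu_1$ is the $j$-th smallest eigenvalue of $M_S(W)$. They form an open set. It is nonempty, as we can take a suitably ordered $\nu>0$ and let $Z$ be the orthogonal projector onto $\ker G_S$. This open set meets the dense set, which yields $\bar W$.
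\end{proof}

We call a polynomial \emph{multilinear} if it has degree at most one in each variable.

\begin{thm}\label{thm:independence}
Let $\Ac$ be a family. For each $S\in\Ac$, fix an index $j_S$ and let $\lambda_S(W)$ be the $j_S$-th smallest eigenvalue of $M_S(W)$. If $\Psi$ is a nonzero real multilinear polynomial in the variables $(y_S)_{S\in\Ac}$, then
$$
\psi(W):=\Psi\big((\lambda_S(W))_{S\in\Ac}\big)\ne0
$$
for almost every $W\succ0$.
\end{thm}

\begin{proof}
The real symmetric matrices that are not simple form an algebraic set of codimension two \cite{Wigner}. So does its preimage under each of the surjective maps $M_S(\cdot)$. Removing these preimages from the convex cone $\{W\succ0\}$ leaves a connected open set of full measure, on which $\psi$ is analytic. Moreover, $\psi$ is continuous on the whole cone. Thus, if $\psi$ vanishes on a non-null set, it vanishes for all $W\succ0$.

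It remains to show that $\psi\equiv0$ implies $\Psi=0$. We use induction on $|\Ac|$, the empty family being trivial. Let $S\in\Ac$ have maximal cardinality. Write $\Psi=\Psi_0+y_S\Psi_1$, where $\Psi_0$ and $\Psi_1$ do not involve $y_S$, so that
\begin{equation}\label{eq:relation}
\psi_0(W)+\lambda_S(W)\,\psi_1(W)=0\quad\text{for all }W\succ0.
\end{equation}
Take $\bar W$ from Lemma~\ref{lem:crossing} with $j=j_S$. The functions $\psi_0$ and $\psi_1$ are analytic near $\bar W$, since they only involve simple eigenvalues there.

Consider a symmetric direction $\Gamma$ for which the compression of $M_S(\Gamma)$ to the two-dimensional eigenspace of $\lambda_S(\bar W)$ has distinct eigenvalues. These directions form a nonempty open set. Along the line $\bar W+\tau\Gamma$, the double eigenvalue splits into two branches $\ell_1(\tau)$ and $\ell_2(\tau)$. They are analytic near $\tau=0$, and their slopes at $0$ are the eigenvalues of the compression \cite[Ch.~II, Thms.~5.4 and 6.1]{Kato}. The slopes differ, so the branches exchange their order at $\tau=0$. Hence $\lambda_S$ follows one branch for small $\tau>0$ and the other for small $\tau<0$.

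By \eqref{eq:relation}, each of the analytic functions $\psi_0+\ell_1\psi_1$ and $\psi_0+\ell_2\psi_1$ of $\tau$ vanishes on one side of $0$, and therefore on both sides. Subtracting them gives $\psi_1(\bar W+\tau\Gamma)=0$ for all small $\tau$. This holds for an open set of directions, so every homogeneous term in the Taylor series of $\psi_1$ at $\bar W$ is zero. By the first paragraph, $\psi_1\equiv0$, and then $\psi_0\equiv0$ by \eqref{eq:relation}. The induction hypothesis gives $\Psi_0=\Psi_1=0$.
\end{proof}

\section{Limits of learning exact step sizes}\label{sec:learning}

We say that a network \emph{produces} a regular set $S$ if, for some eigenvalue $\lambda$ of $M_S$, one of its nodes equals $1/\lambda$ on a non-null set of inputs $x$. This is much less than representing $\varphi$ on $\Rc_S$. A small network that produces many sets forces a multilinear relation between their eigenvalues, and Theorem~\ref{thm:independence} excludes this.

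\begin{thm}\label{thm:size}
For every $G$, there is an open dense set $\Hc_G$ of full measure in the positive definite cone such that the following holds for all $H\in\Hc_G$ and every family $\Ac$ of $R\ge1$ sets.
\begin{enumerate}
\item[(a)] The matrices $M_S$ with $S\in\Ac$ have pairwise disjoint spectra.
\item[(b)] A PL network that produces all $S\in\Ac$ has
\begin{equation}\label{eq:pl}
p\ge R/\log_2(R+1).
\end{equation}
\item[(c)] An arithmetic network that produces all $S\in\Ac$ has
\begin{equation}\label{eq:ar}
s\ge\sqrt R-\log_2(R+1).
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
Let $\theta\in\R^p$ collect the parameters of a network, where $p\le s$ in the arithmetic case. For a fixed switching pattern, each node equals $B(x,\theta)/A(x,\theta)$. Here, $A$ and $B$ are integer polynomials determined by the graph and the pattern, and $A(x,\theta)\ne0$ wherever the pattern occurs. Their degree in each entry of $\theta$ is at most $D$, where $D=1$ for PL networks and $D=2^s$ for arithmetic networks. In the first case, $A=1$ and a path uses each parameter at most once. In the second, each operation at most doubles the degree.

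Suppose that the network produces $S$ with the eigenvalue $\lambda_S$. There are finitely many patterns, so one of them occurs on a non-null set on which the node equals $1/\lambda_S$. Then $A(\cdot,\theta)-\lambda_SB(\cdot,\theta)$ is the zero polynomial in $x$, whereas $B(\cdot,\theta)$ is not. Comparing the coefficients of a suitable monomial in $x$ gives
\begin{equation}\label{eq:quotient}
\lambda_S=A_S(\theta)/B_S(\theta),\qquad B_S(\theta)\ne0,
\end{equation}
with integer polynomials $A_S,B_S$ of degree at most $D$ in each variable.

Now suppose that the network produces all $S\in\Ac$, and consider the $2^R$ polynomials
$$
P_\Tc:=\prod_{S\in\Tc}A_S\prod_{S\in\Ac\setminus\Tc}B_S,\qquad \Tc\subseteq\Ac.
$$
They have degree at most $RD$ in each of $p$ variables, so they lie in a rational vector space of dimension $(RD+1)^p$. If
\begin{equation}\label{eq:small}
2^R>(RD+1)^p,
\end{equation}
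there are rational numbers $\gamma_\Tc$, not all zero, with $\sum_\Tc\gamma_\Tc P_\Tc=0$. We evaluate this identity at $\theta$ and divide by $\prod_SB_S(\theta)$ to obtain
\begin{equation}\label{eq:psi}
\Psi\big((\lambda_S)_{S\in\Ac}\big)=0,\qquad \Psi(y):=\sum_{\Tc\subseteq\Ac}\gamma_\Tc\prod_{S\in\Tc}y_S.
\end{equation}

The nonzero multilinear polynomial $\Psi$ can be chosen from the polynomials $A_S,B_S$ alone. It does not depend on $\theta$ or $H$. Since $R\le2^q$, only networks with $p<2^q$ or $s<2^q$, respectively, could violate the claims. After deleting unused inputs and relabeling the others, there are finitely many such graphs, patterns, and families. Hence a finite list of polynomials $\Psi$ covers all cases. We add the polynomials $y_S-y_{S'}$ for inequivalent $S,S'$ to this list.

Let $\Hc_G$ consist of all $H\succ0$ for which no polynomial in the list vanishes for any choice of eigenvalues. This set is open by continuity. By Theorem~\ref{thm:independence}, and because inversion preserves null sets in the cone, it has full measure and is therefore dense. For $H\in\Hc_G$, claim (a) holds, and \eqref{eq:small} is impossible for the networks in question. With $D=1$, this is \eqref{eq:pl}. With $D=2^s$ and $p\le s$, it gives
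$$
R\le s\big(s+\log_2(R+1)\big)\le\big(s+\log_2(R+1)\big)^2,
$$
which is \eqref{eq:ar}.
\end{proof}

Theorem~\ref{thm:size} applies directly to $\varphi$. Suppose, as in \cite{TKS}, that the critical regions have disjoint interiors. A network that represents $\varphi$ almost everywhere produces every regular set with a full-dimensional region, however many standard steps precede the final ones. If distinct regular sets are inequivalent, $R$ thus counts all full-dimensional regions except at most $q+1$. Conversely, a table can be written as a PL network with $O(qn+l)$ parameters per region, using $q$ step neurons for its inequalities and one for their conjunction. Under these conditions and for $H\in\Hc_G$, the table is optimal up to a factor polynomial in the dimensions.

Our central result extends the bounds to all exact policies.

\begin{thm}\label{thm:central}
Let $H\in\Hc_G$, let Assumption~\ref{as:corner} hold, and set $R:=2^m-m-1$. Let $\alpha$ be an exact policy with $K$ iterations.
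\begin{enumerate}
\item[(a)] Whatever the value of $K$, a PL network computing $\alpha$ satisfies \eqref{eq:pl}, and an arithmetic network computing $\alpha$ satisfies \eqref{eq:ar}.
\item[(b)] If $\alpha$ is continuous at $\bar x$, then $\alpha(\bar x)$ has at least $R$ distinct entries. In particular, $K\ge R$.
\item[(c)] If $\alpha$ is computed by a feed-forward network with arbitrary continuous operations and $t$ step neurons, then $2^tK\ge R$.
\end{enumerate}
\end{thm}

\begin{proof}
Take the family from Lemma~\ref{lem:corner}. By Lemma~\ref{lem:necessity}, a network computing $\alpha$ produces each of its sets. Thus (a) follows from Theorem~\ref{thm:size}.

For each set $S$ in the family, the two lemmas also give a sequence of parameters tending to $\bar x$ along which some step size is a reciprocal eigenvalue of $M_S$. After passing to a subsequence, the index and the eigenvalue are fixed and $\alpha(x)$ converges. So some limit point of $\alpha(x)$ as $x\to\bar x$ has a reciprocal eigenvalue of $M_S$ among its entries. By Theorem~\ref{thm:size}(a), these $R$ numbers are distinct. In case (b), the only limit point is $\alpha(\bar x)$. In case (c), fixing the outputs of the step neurons leaves a continuous function, so there are at most $2^t$ limit points.
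\end{proof}

Part (b) covers parameter-independent schedules and all NNs with sigmoid, softmax, or ReLU layers. The NN in \cite{TKS} is continuous and has $l+1$ outputs. Under the hypotheses of the theorem, it cannot yield an exact policy once $2^m-m-1>l+1$, for any width and any fixed number of iterations. This obstruction does not appear in the case study of \cite{TKS}, where $m\le n=2$.

We next show that these costs are due to the representation of the step sizes. A \emph{Stieltjes matrix} is a symmetric positive definite matrix with nonpositive off-diagonal entries. Its inverse is nonnegative. Micchelli and Willoughby \cite{MW} proved that a symmetric matrix $X\ge0$ with eigenvalues $\nu_1\le\dots\le\nu_r$ satisfies $(X-\nu_1I)\cdots(X-\nu_jI)\ge0$ for every $j\le r$. If $M_S$ is a Stieltjes matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_r$, the choice $X=\lambda_1I-M_S$ gives
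\begin{equation}\label{eq:mw}
(I-M_S/\lambda_1)\cdots(I-M_S/\lambda_j)\ge0,\quad j\le r.
\end{equation}
This allows DPGD to imitate the active-set method of Chandrasekaran \cite{Chandra}.

\begin{thm}\label{thm:stieltjes}
Let $M$ be a Stieltjes matrix. Then there is a policy with $q(q+1)/2$ iterations that reaches the optimal multiplier for every $x$. It is PWC on finitely many sets defined by affine inequalities.
\end{thm}

\begin{proof}
Let $w^i:=M\mu^i+c(x)$ and
$$
S_i:=\{j\mid \mu^i_j>0\ \text{or}\ w^i_j<0\}.
$$
We maintain $w^i_{S_i}\le0$, which holds for $i=0$. A phase starts with the current set $S=S_i$. It takes the steps $1/\lambda_1,\dots,1/\lambda_{|S|}$ for the eigenvalues of $M_S$ in descending order, but ends as soon as the set changes.

During a phase, the entries outside $S$ stay zero, since their gradient entries are nonnegative. As long as $w^i_S\le0$, we have
$$
\mu^{i+1}_S=\mu^i_S-\alpha_iw^i_S>0,\quad w^{i+1}_S=(I-\alpha_iM_S)w^i_S.
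$$
Applying \eqref{eq:mw} to the gradient at the start of the phase shows that $w_S\le0$ after every step. The set can therefore only grow, and new indices have negative gradient entries. So the invariant is preserved.

If the set has not grown after all $|S|$ steps, then $w_S=0$ by the Cayley--Hamilton theorem, and \eqref{eq:kkt} holds. Further steps leave the iterate unchanged. The phases have strictly increasing sets, so their total length is at most $1+\dots+q$. Finally, the sequence $(S_i)$ determines the step sizes, and each such sequence is characterized by finitely many strict or weak affine inequalities in $x$.
\end{proof}

For Stieltjes $M$, the optimizer is also cheap to compute directly. The method of \cite{Chandra} starts with $S=\emptyset$, adds all indices with $w_j<0$, and replaces $\mu$ by \eqref{eq:candidate}. Since $M_S^{-1}\ge0$, the multipliers never decrease, and they are optimal after $q$ rounds. Each round is a Gaussian elimination without pivoting on the positive definite matrix obtained from $M$ by replacing the rows and columns outside $S$ with those of $I$. This gives an arithmetic network with $O(q^4+qn)$ nodes whose selections only test signs of earlier nodes.

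\begin{cor}\label{cor:separation}
Let $q\ge2$ and $R:=2^q-q-1$. There is a nonempty open set of Hessians for which the mpQP
\begin{equation}\label{eq:example}
\min_{z\in\R^q}\ \tfrac12z^\top Hz\quad\text{s.t.}\quad z\le x
\end{equation}
has the following properties.
\begin{enumerate}
\item[(a)] Its optimizer has an arithmetic network with $O(q^4)$ nodes, but an arithmetic network computing an exact policy needs $\sqrt R-\log_2(R+1)$ nodes.
\item[(b)] A PWC policy is exact with $q(q+1)/2$ iterations, but no continuous policy is exact with fewer than $R$.
\end{enumerate}
\end{cor}

\begin{proof}
Here $G=I$, $M=H^{-1}$, and $c(x)=x$, so Assumption~\ref{as:corner} holds at $\bar x=0$ with $m=q$. The $H\succ0$ whose inverse has negative off-diagonal entries form a nonempty open set. Intersect it with $\Hc_G$, and apply Theorems~\ref{thm:central} and \ref{thm:stieltjes} and the construction above.
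\end{proof}

\subsection{Case study: Rational data and inexact solutions}

We finally give an explicit, well-conditioned instance. Let $k\ge1$, $q:=3k+1$, and $a:=2^{k+1}$. Let $b\in\R^{3k}$ contain each of the numbers $1,2,4,\dots,2^{k-1}$ three times. We consider \eqref{eq:example} with
\begin{equation}\label{eq:star}
H^{-1}=M=\begin{pmatrix}a&-b^\top\\-b&aI\end{pmatrix},
\end{equation}
and number the coordinates from $0$ to $3k$. Since $\|b\|_2^2=4^k-1$, this is a Stieltjes matrix with condition number below three. Its entries have $O(q)$ bits.

By base-four expansion, each integer $0\le\beta<4^k$ equals $\sum_{j\in J}b_j^2$ for some $J\subseteq\{1,\dots,3k\}$. Given $\beta$, we set $S:=\{0\}\cup J$. In $\R^S$, let $e_0$ be the first unit vector and let $u$ have the entries $u_0=0$ and $u_j=b_j$ for $j\in J$. Then
\begin{equation}\label{eq:plane}
M_Se_0=ae_0-u,\qquad M_Su=au-\beta e_0.
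\end{equation}
The use of square roots of primes below follows \cite{Heintz,Baur}.

\begin{thm}\label{thm:explicit}
Consider \eqref{eq:example} with \eqref{eq:star}.
\begin{enumerate}
\item[(a)] If a policy gives $z^K=z^\ast(x)$ for every $x$, then PL and arithmetic networks computing it satisfy \eqref{eq:pl} and \eqref{eq:ar}, respectively, where $R$ is the number of primes below $4^k$.
\item[(b)] If a policy with $1\le K<2^k$ iterations is continuous at $0$, then, with $\mu^\ast$ the optimal multiplier,
$$
\sup_{x\notin\Rc_0}\frac{\|\mu^K-\mu^\ast\|_2}{\|\mu^\ast\|_2}\ge44^{-K}.
$$
\end{enumerate}
\end{thm}

\begin{proof}
For (a), let $\beta$ be a prime. Set $x_j:=1$ for $j\notin S$ and $x_S:=-\varepsilon e_0$, with $\varepsilon>0$ rational and small. As in \eqref{eq:confined}, all iterates vanish outside $S$. They stay in the plane spanned by $e_0$ and $u$, which is preserved by \eqref{eq:plane} and by the projection. The optimal multiplier has $\mu^\ast_S=\varepsilon(ae_0+u)/(a^2-\beta)>0$. Hence \eqref{eq:last} holds with a nonzero vector in this plane, and some step size equals $1/\lambda_\beta$ with $\lambda_\beta\in\{a-\sqrt\beta,\,a+\sqrt\beta\}$.

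The input $x$ is rational. Substituting it into the network gives \eqref{eq:quotient} with rational coefficients and the same degree bounds. If \eqref{eq:small} held, then \eqref{eq:psi} would be a rational linear relation between the products of the $\lambda_\beta$. These products are related to the products of the $\sqrt\beta$ by an invertible triangular rational matrix. The latter are square roots of distinct square-free integers, which are linearly independent over the rationals \cite{Besicovitch}. So \eqref{eq:small} fails, and the bounds follow as before.

For (b), note that for fixed step sizes both $\mu^K$ and $\mu^\ast$ are positively homogeneous in $x$, and that $\mu^K$ is continuous in the step sizes. Replacing $x$ by $\tau x$ and letting $\tau\downarrow0$, we see that it suffices to treat the constant schedule $\alpha=\alpha(0)$.

For an integer $0\le j<2^k$, take $\beta=j^2$ and $v:=e_0+u/j$, with $v:=e_0$ if $j=0$. By \eqref{eq:plane}, $v>0$ is an eigenvector of $M_S$ with eigenvalue $\lambda:=a-j$. Set $x_S:=-\lambda v$. Choose $x_{S^c}$ so large that the gradient entries outside $S$ are positive at $v$ and during all $K$ iterations. Then $\mu^\ast_S=v$ and $\mu^i_S=\sigma_iv$, where $\sigma_0=0$ and
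$$
\sigma_{i+1}=\max\{\sigma_i-\alpha_i\lambda(\sigma_i-1),\,0\}.
$$
Each step either multiplies the relative error $|\sigma_i-1|$ by $|1-\alpha_i\lambda|$ or resets it to one. Let $\rho_i:=\min\{1/\alpha_i,2a\}$, with $1/0:=\infty$. Since $0<\lambda\le a$, we have $|\lambda-\rho_i|/(2a)\le\min\{1,|1-\alpha_i\lambda|\}$. It follows that
$$
|\sigma_K-1|\ge\frac{|P(\lambda)|}{(2a)^K},\qquad P(\lambda):=\prod_{i=0}^{K-1}(\lambda-\rho_i).
$$

Let $h:=\lfloor(2^k-1)/K\rfloor\ge1$. Then $Kh<2^k\le K(h+1)\le2Kh$, so $Kh\ge a/4$. The $K$-th finite difference of the monic polynomial $P$ with spacing $h$ equals $K!\,h^K$. Hence $|P(a-j)|\ge K!\,(h/2)^K$ for some $j\in\{0,h,\dots,Kh\}$. With $K!\ge(K/\mathrm e)^K$, the relative error for this $j$ is at least $(16\mathrm e)^{-K}>44^{-K}$.
\end{proof}

On this instance, the standard step size contracts the error by a factor below $2/3$, and $(2/3)^{10}<1/44$. For all $K<2^k$, no continuous NN with $K$ iterations thus has a better worst-case relative error than $10K$ standard iterations. The PWC policy of Theorem~\ref{thm:stieltjes} has error zero after $O(k^2)$ iterations.

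\section{Conclusion and summary}

We showed that reciprocal eigenvalues are necessary for exact DPGD near the unconstrained region, and that they are multilinearly independent across inequivalent active sets. For generic Hessians, PL networks can therefore do little better than store them one by one, and arithmetic networks save at most about a square root. At a nondegenerate corner, continuous exact policies also need exponentially many iterations, although quadratically many suffice for PWC policies in the Stieltjes case.

The size bounds concern exact termination. They do not rule out small networks that approximate the step sizes well, and they say nothing about networks that output the optimizer or a warm start. For networks that mix sigmoid and step neurons, we only prove Theorem~\ref{thm:central}(c). A particular Hessian with MPC structure need not lie in $\Hc_G$, although almost every perturbation of it does. We also do not settle whether polynomially many iterations suffice for every mpQP when the policy is unrestricted.

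\end{document}
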